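\documentclass[a4paper,10pt]{article}

\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage{a4wide}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\def\Zset{\mathbb{Z}}
\def\epsilon{\varepsilon}

\begin{document}

\title{Memory of aggregated isotropic autoregressive fields:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This note gives a short proof of the theorem of \cite{lav11} on the aggregation of four nearest neighbors autoregressive fields on $\Zset^2$. The random coefficient has density $\Phi(x)(\frac14-x)^\alpha$ on $[0,\frac14]$, where $\alpha>0$ and $\Phi$ is bounded, and is continuous and nonzero at $\frac14$. The aggregated spectral density is then continuous if $\alpha>1$, has a power singularity if $\alpha<1$ and has a logarithmic one if $\alpha=1$. After one change of variable, both singularities are obtained from the same elementary limit. There is no remainder to estimate, and the H\"older condition originally imposed when $\alpha=1$ is not needed.
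\end{abstract}

\section{Introduction}

It has been known since \cite{robinson78} and \cite{granger80} that a normalized sum of many independent autoregressive series can have long memory, provided that their random coefficients put enough mass near the unit root. A survey is given in \cite{lpps}.

On the lattice $\Zset^2$, the basic isotropic autoregression is the four nearest neighbors model of \cite{whittle54}. Its aggregation was considered by \cite{azomahou}, whose statements were corrected by \cite{lav11}. Theorem 1 of the latter paper concerns a coefficient whose density vanishes like $(\frac14-x)^\alpha$, $\alpha>0$, at the critical value $\frac14$. It shows that the aggregated field exists, that it has long memory exactly when $\alpha\le1$, and it gives the equivalent of the spectral density at the origin in that case. Scaling limits and covariance asymptotics for this model were later obtained by \cite{ps16}, through the lattice Green function.

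The only earlier proof of the complete theorem known to us is the original one. It rescales the mixture integral that defines the spectral density, which produces a trigonometric prefactor and an endpoint depending on the frequency. Dominated convergence then settles the case $\alpha<1$. The case $\alpha=1$ takes a second argument: the integral is split in two, the main term is computed, and the remainder is bounded under an additional H\"older condition.

Here the reciprocal of the coefficient is taken as the variable. The Jacobian cancels a factor in the denominator, and the spectral density becomes exactly a Stieltjes transform
\[
g(r)=\int_0^\infty\frac{t^\alpha\psi(t)}{(t+r)^2}\,dt,
\]
up to a constant, where $\psi$ is bounded and $r$ is equivalent to the squared norm of the frequency. Both $r^{1-\alpha}g(r)$ when $\alpha<1$ and $-rg'(r)$ when $\alpha=1$ are integrals of $\psi(ru)$ against a fixed integrable kernel, so it only remains to let $r$ tend to $0$. The splitting, the remainder and the H\"older condition all disappear.

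Each of these tools has a precedent. The change of variable is the analogue of one used for AR(1) series by \citet[Proposition 5.1]{clp}. Rescaling followed by dominated convergence is already the method of \cite{lav11} for $\alpha<1$, and the limit obtained is a classical Abelian theorem for Stieltjes transforms (see \cite{widder} and \cite{ch81}). Detecting a logarithm through the derivative is a familiar device in regular variation (see \cite{bgt}, Chapter 3). What this note adds is their combination for the present model, and none of these results is assumed.

Section \ref{aggreg} constructs the aggregated field. In section \ref{iso}, the theorem is deduced from a lemma on a function of one variable, which is proved in the appendix.

\section{Constructing the aggregated field}\label{aggreg}

The material of this section is standard (see section 2 of \cite{lav11}) and is included for completeness. Let $(\epsilon_s)_{s\in\Zset^2}$ be a white noise, that is, a family of centered uncorrelated variables with variance $\sigma_\epsilon^2\in\,]0,\infty[$. Let $\theta\in[0,\frac14[$ be a random variable independent of $\epsilon$. The model is
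\begin{equation}\label{ar}
X-\theta SX=\epsilon,\qquad\text{where}\quad (SX)_{i,j}=X_{i-1,j}+X_{i+1,j}+X_{i,j-1}+X_{i,j+1}.
\end{equation}
For $\lambda=(\lambda_1,\lambda_2)\in[-\pi,\pi]^2$ and $r\ge0$, set
\begin{equation}\label{f}
\rho(\lambda)=4-2\cos\lambda_1-2\cos\lambda_2,\qquad
g(r)=E\,\frac{1}{(1-4\theta+r\theta)^{2}},\qquad
f(\lambda)=\frac{\sigma_\epsilon^2}{4\pi^2}\,g(\rho(\lambda)).
\end{equation}

Conditionally on $\theta$, the series $X=\sum_{k\ge0}\theta^kS^k\epsilon$ is a moving average of $\epsilon$ with summable coefficients, because $4\theta<1$. It therefore converges almost surely, solves \eqref{ar} and is conditionally centered. Its transfer function is $\sum_k\theta^k(4-\rho)^k=(1-4\theta+\rho\theta)^{-1}$, so Parseval's identity gives
\[
E(X_sX_{s+h}\mid\theta)=\frac{\sigma_\epsilon^2}{4\pi^2}\int_{[-\pi,\pi]^2}\frac{e^{i\langle h,\lambda\rangle}}{(1-4\theta+\rho(\lambda)\theta)^2}\,d\lambda .
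\]

Suppose that $f$ is integrable. Taking expectations, first for $h=0$ by Tonelli's theorem and then for all $h$ by Fubini's, we see that $X$ is a centered, second order stationary field with spectral density $f$. It is the only solution of \eqref{ar} bounded in $L^2$: the difference $Y$ of two such solutions equals $(4\theta)^k(S/4)^kY$, which tends to $0$ in probability at each site.

Let $X^{(1)},X^{(2)},\dots$ be independent copies of $X$. By the multivariate central limit theorem,
\begin{equation}\label{Z}
\frac1{\sqrt N}\sum_{n=1}^NX^{(n)}\longrightarrow Z\qquad(N\to\infty)
\end{equation}
in the sense of finite dimensional distributions, where $Z$ is the centered stationary Gaussian field with spectral density $f$. This is the aggregated field.

As in \cite{lav11}, $Z$ is said to have short memory if $f$ is continuous on $[-\pi,\pi]^2$, and long memory if $f$ is (essentially) unbounded. In the second case the covariances, which are the Fourier coefficients of $f$, cannot be absolutely summable.

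\section{Short and long memory of the aggregated field}\label{iso}

From now on, $\theta$ has density $\Phi(x)(\frac14-x)^\alpha$ on $[0,\frac14]$, so that
\begin{equation}\label{g}
g(r)=\int_0^{\frac14}\frac{\Phi(x)(\frac14-x)^\alpha}{(1-4x+rx)^2}\,dx .
\end{equation}
The integrability of $f$ and the memory of $Z$ both depend only on the following properties of $g$.

\begin{lem}\label{lem1}
Let $\alpha>0$. Let $\Phi\ge0$ be bounded and measurable on $[0,\frac14]$, and continuous and nonzero at $\frac14$. Define $g$ by \eqref{g} and put $b=16^{-\alpha}\Phi(\frac14)$. Then
\begin{itemize}
\item[(i)] $g$ is finite and continuous on $]0,\infty[$, and on $[0,\infty[$ if $\alpha>1$;
\item[(ii)] if $\alpha<1$, $g(r)\sim b\,r^{\alpha-1}\int_0^\infty\frac{u^\alpha}{(1+u)^2}\,du$ as $r\downarrow0$;
\item[(iii)] if $\alpha=1$, $g(r)\sim b\,|\ln r|$ as $r\downarrow0$.
\end{itemize}
\end{lem}

The appendix contains the proof. We obtain from it Theorem 1 of \cite{lav11}, with the same constants and without the H\"older condition.

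\begin{theo}\label{th}
In the model \eqref{ar}, let $\theta$ be independent of the noise, with density $\Phi(x)(\frac14-x)^\alpha$ on $[0,\frac14]$. Suppose that $\alpha>0$, that $\Phi$ is bounded, and that it is continuous and nonzero at $\frac14$. Then the limit $Z$ in \eqref{Z} exists and is a centered stationary Gaussian field with spectral density
\[
f(\lambda)=\frac{\sigma_\epsilon^2}{4\pi^2}\int_0^{\frac14}\frac{\Phi(x)(\frac14-x)^\alpha}{(1-2x(\cos\lambda_1+\cos\lambda_2))^2}\,dx .
\]
Moreover,
\begin{itemize}
\item if $\alpha>1$, $f$ is continuous on $[-\pi,\pi]^2$ and $Z$ has short memory;
\item if $0<\alpha<1$, $Z$ has long memory and, as $\lambda\to0$,
\begin{equation}\label{feq1}
f(\lambda)\sim c_\alpha(\lambda_1^2+\lambda_2^2)^{\alpha-1},\qquad
c_\alpha=\frac{\sigma_\epsilon^2}{4\pi^2}\,\frac{\Phi(\frac14)}{16^{\alpha}}\int_0^\infty\frac{u^\alpha}{(1+u)^2}\,du\,;
\end{equation}
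\item if $\alpha=1$, $Z$ has long memory and, as $\lambda\to0$,
\begin{equation}\label{feq2}
f(\lambda)\sim c_1\,|\ln(\lambda_1^2+\lambda_2^2)|,\qquad
c_1=\frac{\sigma_\epsilon^2}{4\pi^2}\,\frac{\Phi(\frac14)}{16}.
\end{equation}
\end{itemize}
\end{theo}

\begin{proof}
The function $f$ in the statement is the one defined in \eqref{f}. On $[-\pi,\pi]^2$, $\rho$ is continuous and positive except at $0$, where $\rho(\lambda)\sim\lambda_1^2+\lambda_2^2$. Hence Lemma \ref{lem1} gives \eqref{feq1}, \eqref{feq2} and the continuity of $f$ away from $0$, and at $0$ as well if $\alpha>1$. Since $2\alpha-2>-2$, the singularities \eqref{feq1} and \eqref{feq2} are integrable in the plane. Thus $f$ is integrable in every case, and section \ref{aggreg} applies.
\end{proof}

\begin{rem}
The boundedness of $\Phi$ can also be dropped, as \citet[Remark 4.1]{clp} point out for time series. By continuity, $\Phi$ is bounded on some interval $[\frac14-\delta,\frac14]$, and Lemma \ref{lem1} applies to its product with the indicator of this interval. The rest of the probability density adds to $g$ a continuous function on $[0,\infty[$, bounded by $(4\delta)^{-2}$, which affects none of the conclusions.
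\end{rem}

\begin{rem}
For $0<\alpha<1$, take the density of $\theta$ proportional to $(\frac1x-4)^\alpha$. The function $\psi$ in \eqref{stieltjes} is then constant, and the equality in \eqref{power} shows that $f$ is exactly a multiple of $\rho^{\alpha-1}$, a fractional power of the symbol of the discrete Laplacian. This is a planar counterpart of the representation of fractionally integrated noise as an aggregate of AR(1) series, proved in \citet[Proposition 5.1]{clp} and credited there to Dacunha-Castelle and Oppenheim.
\end{rem}

\appendix

\section{Proof of Lemma \ref{lem1}}

The integrand in \eqref{g} is continuous and nonincreasing in $r$. By dominated convergence, $g$ is thus continuous on $[r_0,\infty[$ whenever $g(r_0)<\infty$. This holds for $r_0>0$, since $1-4x+r_0x\ge\min(1,r_0/4)$. If $\alpha>1$ it also holds for $r_0=0$, where the integrand is $\frac1{16}\Phi(x)(\frac14-x)^{\alpha-2}$. This proves $(i)$.

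Now put $t=\frac1x-4$. Then $1-4x+rx=x(t+r)$, $dt=-dx/x^2$ and $\frac14-x=t/(16+4t)$, so that
\begin{equation}\label{stieltjes}
g(r)=\int_0^\infty\frac{t^\alpha\,\psi(t)}{(t+r)^2}\,dt,\qquad\text{where}\quad
\psi(t)=(16+4t)^{-\alpha}\,\Phi\Big(\frac1{4+t}\Big).
\end{equation}
The function $\psi$ is bounded and tends to $b$ at $0$. By dominated convergence, $\int_0^\infty K(u)\psi(ru)\,du$ tends to $b\int_0^\infty K(u)\,du$ as $r\downarrow0$, for every integrable $K$.

If $\alpha<1$, setting $t=ru$ in \eqref{stieltjes} gives $(ii)$:
\begin{equation}\label{power}
r^{1-\alpha}g(r)=\int_0^\infty\frac{u^\alpha}{(1+u)^2}\,\psi(ru)\,du\ \longrightarrow\ b\int_0^\infty\frac{u^\alpha}{(1+u)^2}\,du .
\end{equation}

If $\alpha=1$, we first differentiate \eqref{stieltjes} under the integral sign. This is allowed because, for $r\ge r_0>0$, the derivative of the integrand is dominated by $2(t+r_0)^{-2}\sup\psi$. Setting $t=ru$ again,
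\[
-r\,g'(r)=\int_0^\infty\frac{2u}{(1+u)^3}\,\psi(ru)\,du\ \longrightarrow\ b\int_0^\infty\frac{2u}{(1+u)^3}\,du=b .
\]
The left-hand side is the ratio of the derivatives of $g(r)$ and $-\ln r$. Since $-\ln r\to+\infty$, l'H\^opital's rule gives $(iii)$. \qed

\end{document}
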